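\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\db}{\bar\partial}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title{Weighted con-eigenvalues determine the least squares error\\ of approximation by complex exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well a sampled function can be approximated, in the ordinary least squares sense, by $k$ complex exponentials. Up to absolute constant factors in the error and in $k$, the answer is the tail of the con-eigenvalues of two weighted Hankel matrices. Nothing is assumed about the function or the frequencies. For infinite sequences we obtain a converse to Glover's lower bound in $H^2$ rational approximation: the bound for degree $k$ is attained within a factor $1+\varepsilon$ in degree $O(k/\varepsilon^6)$. The method applies to a general class of weights, and gives universal constants for all log-concave ones.
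\end{abstract}

\section{Introduction}
This paper concerns the error of best approximation of a sampled function by $k$ complex exponentials, and whether that error can be read off from a matrix factorization. Andersson, Carlsson and Ivert \cite{ACI} compute such approximations by projecting alternately onto Hankel matrices and matrices of rank $k$. They allow a positive weight $w$, and use the fact that the Frobenius norm of
\begin{equation}\label{Gamma}
\Gamma_f=\big(\sqrt{w_jw_l}\,f_{j+l}\big)_{j,l=0}^{n}
\end{equation}
is the norm of $f$ in $\ell^2(\omega)$, where $\omega=w*w$. The first projection discards all but the $k$ largest con-eigenvalues (singular values) of $\Gamma_f$. Let $\Delta_k(f;w)$ be the length of this step, and let $\E_k(f;\omega)$ be the distance in $\ell^2(\omega)$ from $f$ to the sums of $k$ exponentials. Such a sum generates a matrix of rank at most $k$, so
\begin{equation}\label{easy}
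\Delta_k(f;w)\le \E_k(f;\omega).
\end{equation}
The theory in \cite{ACI} is set in $\ell^2(\omega)$, whereas the simulations, as the authors note, are evaluated in the ordinary $\ell^2$-norm. This suggests two questions. For which weights can (\ref{easy}) be reversed? And can the weight be chosen so that the con-eigenvalues measure the ordinary least squares error?

For infinite matrices and $w\equiv1$, the theorem of Adamjan, Arov and Krein \cite{AAK} and Weyl's inequalities give $\E_{2k}\le 2\Delta_k$. Here $\omega_m=m+1$, which is far from least squares. The weighted versions in \cite{TV,ACP} rest on monotonicity properties of the shift operators that are not available for (\ref{Gamma}). For finite matrices, rank one is analysed in \cite{KPP}. Structured approximations of positive semidefinite Toeplitz and Hankel matrices are constructed in \cite{KLMMS,KMS}, with logarithmic factors in the rank and an additive error. Weights that bring alternating projections closer to least squares are studied in \cite{ZG}.

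On the half-line, the equation $w*w\equiv1$ has the solution
\begin{equation}\label{g}
g_j=\binom{2j}{j}4^{-j}.
\end{equation}
With this weight, (\ref{easy}) is a lower bound for rational approximation in $H^2$. The idea is due to Glover \cite{Glover}; see \cite{GLP} for continuous time. Because it disregards the Hankel structure, the bound has not been expected to be attainable. We refer to \cite{BBCCZ} for a recent discussion, and to \cite{BCQ,BBCCZ} for other lower bounds. The converse results that we know of concern power rates of decay, where both sides are described by Besov spaces \cite{Pekarskii,Peller}.

We prove a converse for each individual $f$ and $k$. Let $\E_k(f)$ be the ordinary least squares error, and let $\check f$ be $f$ in reverse order. Theorem \ref{LS} states that
$$\E_{Ck}(f)\le C\max\{\Delta_k(f;g),\Delta_k(\check f;g)\}\le C\,\E_k(f)$$
with an absolute constant $C$. For infinite sequences one matrix suffices, and the constant in the error can be taken arbitrarily close to 1 (Theorem \ref{H2}).

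Both results come from an analysis of a class of weights that we call regular. For these, $\E_{Ck}(f;\omega)\le C\Delta_k(f;w)$ (Theorem \ref{main}). The class contains (\ref{g}) and every log-concave weight, in particular the Gaussian weights of \cite{ACI}. We also show that the inequality fails for general weights, and that $Ck$ cannot be replaced by $k$.

In the proof we write $f$ as a small sequence plus an integral of exponentials. The density is built from the noise subspace of $\Gamma_f$, as in the MUSIC method, by means of a Cauchy formula with a weight factor. Such formulas are due to Berndtsson and Andersson \cite{BA}, and area integrals of Cauchy kernels have been used in rational approximation by Dyn'kin \cite{Dynkin}. We then reduce the integral to $Ck$ terms by determinantal sampling \cite{DRVW,MDK}.

\section{Preliminaries}
Section \ref{s1} fixes the notation. Section \ref{s2} contains two tools that do not involve the weight.

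\subsection{Hankel matrices as bilinear forms}\label{s1}
Let $N=n+1\ge2$, let $w_0,\dots,w_n>0$, and put $\omega_m=\sum_{j+l=m}w_jw_l$. For $f=(f_m)_{m=0}^{2n}$ we set $\|f\|_\omega^2=\sum\omega_m|f_m|^2$. Let $s_1\ge s_2\ge\dots$ be the con-eigenvalues of $\Gamma_f$. An exponential is a sequence $a_x=(x^m)_{m=0}^{2n}$ with $x\in\C\setminus\{0\}$, and
$$\Delta_k(f;w)=\Big(\sum_{i>k}s_i^2\Big)^{1/2},\qquad
\E_k(f;\omega)=\inf_{c_i,x_i}\Big\|f-\sum_{i=1}^kc_ia_{x_i}\Big\|_\omega .$$
We write $\E_k(f)$ for the same infimum in the unweighted norm. Subscripts are rounded down when necessary. Let $\one_m$ denote the coordinate sequences. Since $\one_{2n}=\lim_{x\to\infty}x^{-2n}a_x$, changing the last entry of $f$ costs at most one more exponential.

Let $V$ be the space of polynomials in $z$ of degree at most $n$, with orthonormal basis $e_j=\sqrt{w_j}z^j$. The polynomial $\phi_x=\sum_jw_j\bar x^jz^j$ satisfies $\langle u,\phi_x\rangle=u(x)$. We regard $f$ as the linear functional with $f[z^m]=f_m$. Then $\Gamma_f$ is the matrix of the bilinear form $H_f(u,v)=f[uv]$ on $V$. For forms and operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Thus $\|H_f\|_F=\|f\|_\omega$.

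We use the notation
$$x=e^{\theta/2+i\eta},\qquad d\nu=\frac{d\theta\,d\eta}{2\pi},\qquad
\db=\bar x\frac{\partial}{\partial\bar x}=\partial_\theta+\tfrac i2\partial_\eta ,$$
and a dot denotes $\partial_\theta$. If a polynomial $u$ vanishes at $x$, we put $Du=u/(z/x-1)$. Explicitly,
\begin{equation}\label{D}
u=\sum_ju_j(z/x)^j\quad\Longrightarrow\quad Du=\sum_j\Big(\sum_{l>j}u_l\Big)(z/x)^j .
\end{equation}

\subsection{Integrals and sums of exponentials}\label{s2}

\begin{lemma}\label{cauchy}
Let $\psi_x$ be polynomials of degree at most $2n$ that depend smoothly on $x\in\C$. Suppose that $\psi_x(x)=1$ and that $x^{2n}\psi_x$ is smooth at $x=\infty$. Then $\db\psi_x$ vanishes at $x$, and
$$f-\int f[D\db\psi_x]\,a_x\,d\nu$$
is a multiple of $\one_{2n}$. The integral converges absolutely.
\end{lemma}
\begin{proof}
The first claim follows by applying $\db$ to $\psi_x(x)=1$. The coefficients of $D\db\psi_x$ are $O(|x|)$ at $0$ and $O(|x|^{-2n-1})$ at $\infty$, which gives convergence. Fix $z$ and $m<2n$. The function $x\mapsto x^m\psi_x(z)$ tends to $0$ at $\infty$ and equals $z^m$ at $x=z$. By the Cauchy--Pompeiu formula,
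$$z^m=\frac1\pi\int_\C\frac{x^m}{z-x}\,\frac{\partial\psi_x(z)}{\partial\bar x}\,dA(x)=\int x^m(D\db\psi_x)(z)\,d\nu .$$
Now apply $f$.
\end{proof}

The expectation formulas in the next proof are known, cf.\ \cite{MDK}. We include their short derivation.

\begin{lemma}\label{select}
Give $\C^{2n+1}$ any Hilbert space norm, and let $W$ be a subspace. Let $h$ be continuous on $\C\setminus\{0\}$, let $y=\int h(x)a_x\,d\nu$ converge absolutely, and suppose that
$$\int|h(x)|\dist(a_x,W)\,d\nu\le A .$$
Then, for each $k\ge1$, the distance from $y$ to the sums of $2(\dim W+k)$ exponentials is at most $A\sqrt{2/k}$.
\end{lemma}
\begin{proof}
After passing to a Riemann sum and increasing $A$ slightly, we may assume that $y=\sum c_iu_i$ is a finite sum. Here $c_i>0$, $\sum c_i=A$, and each $u_i$ is a multiple of an exponential with $\dist(u_i,W)\le1$. Put $v_i=\sqrt{kc_i/A}\,u_i$ and $B=\sum v_iv_i^*$.

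Choose a random set $\mathcal I$ of indices, with probability proportional to the Gram determinant of $(v_i)_{i\in\mathcal I}$. These determinants add up to $\det(I+B)$. Differentiating $\log\det(I+sB)$ at $s=1$ gives
$$\Ex|\mathcal I|=\tr B(I+B)^{-1}\le\dim W+\sum_i\dist(v_i,W)^2\le\dim W+k .$$
Let $\rho$ be the distance from $y$ to the span of the chosen vectors. Adjoining $y$ to a set multiplies its Gram determinant by $\rho^2$. Hence $\det(I+B+yy^*)=\det(I+B)(1+\Ex\rho^2)$, that is,
$$\Ex\rho^2=y^*(I+B)^{-1}y .$$
The coefficients of $y$ with respect to $(v_i)$ have square sum $A^2/k$, so $\Ex\rho^2\le A^2/k$. Therefore some $\mathcal I$ satisfies $|\mathcal I|/(\dim W+k)+k\rho^2/A^2\le2$.
\end{proof}

\section{Properties of regular weights}

\subsection{Definition and examples}
For $\theta\in\mathbb R$ put
$$Z=\sum_jw_je^{\theta j}=\|\phi_x\|^2,\qquad p(j)=w_je^{\theta j}/Z .$$
Let $X$ be a random variable with distribution $p$, mean $\mu$ and variance $\sigma^2$. Put $F(j)=\mathbb P(X\le j)$ and $T(j)=\mathbb P(X>j)$. All these quantities depend on $\theta$. We have $\dot p(j)=(j-\mu)p(j)$, $\dot\mu=\sigma^2$, and
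\begin{equation}\label{Tdot}
\dot T(j)=\operatorname{Cov}(X,1_{X>j})=F(j)\,\Ex(X-j)_++T(j)\,\Ex(j-X)_+\in[0,\sigma].
\end{equation}
We call $j$ \emph{central} if $F(j)\ge1/4$ and $T(j-1)\ge1/4$, and we measure the width of $p$ by
$$L=\max_j\frac{\min\{F(j),T(j-1)\}}{p(j)}\ge1 .$$
The central indices carry at least half of the mass. Each of them satisfies $p(j)\ge1/(4L)$ and, by Chebyshev's inequality, $|j-\mu|\le2\sigma$.

\begin{definition}
The weight $w$ is \emph{$\kappa$-regular} if, for every $\theta$ and all central $j$ and $l$,
$$p(j)\le\kappa/L\qquad\text{and}\qquad(p*p)(j+l)\le\kappa/L .$$
\end{definition}

This property is unchanged if $w$ is reversed. From now on, $C$ and $c$ denote positive constants that depend only on $\kappa$ and may change from line to line. In statements about the weight $g$ they are absolute, and $\asymp$ means equivalence up to such constants.

\begin{proposition}\label{examples}
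Every log-concave weight, i.e.\ one with $w_j^2\ge w_{j-1}w_{j+1}$, is $2$-regular. The weight $(g_j)_{j=0}^n$ is $\kappa$-regular with $\kappa$ independent of $n$.
\end{proposition}
\begin{proof}
If $w$ is log-concave, so is $p$. Then $F(j)/p(j)$ is nondecreasing in $j$, and $T(j-1)/p(j)$ is nonincreasing. At a median $j_0$, both ratios lie between $1/(2p(j_0))$ and $1/p(j_0)$. It follows that $L\le1/p(j_0)$ and $\max p\le2p(j_0)$. Since $p*p\le\max p$, the first claim holds.

The sequence $g$ is decreasing, $g_j\asymp(j+1)^{-1/2}$, and $\sum_{l\le j}g_l=(2j+1)g_j$. Its generating function is $(1-z)^{-1/2}$. The truncated weight therefore satisfies
\begin{equation}\label{omega}
\omega_m=1\quad(m\le n),\qquad \omega_m\le1,\qquad \omega_m\asymp(2n-m+1)/N .
\end{equation}
For the last relation, note that for $m\ge n$ the sum defining $\omega_m$ has $2n-m+1$ terms. Each is at least $g_n^2$, and each is at most $C/N$ if $m\ge3n/2$.

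Put $\Lambda=\min\{N,1+1/|\theta|\}$. Then $\sum_{i=0}^ne^{-|\theta|i}\le\Lambda$, and the first $\lfloor\Lambda\rfloor$ terms are at least $1/e$. We show that $L\le2\Lambda$, that $p*p\le C/\Lambda$, and that $p(j)\le C/\Lambda$ for central $j$.

Let $\theta\le0$. Then $T(j-1)\le\Lambda p(j)$ and $Z\ge c\sqrt\Lambda$, whence $p*p\le Z^{-2}\le C/\Lambda$. For central $j$,
$$p(j)\le4F(j)p(j)\le4(2j+1)g_j^2/Z^2\le C/\Lambda .$$

Let $\theta>0$. Chebyshev's sum inequality gives $\sum_{l\le j}g_le^{-\theta(j-l)}\le2g_j\Lambda$, that is, $F(j)\le2\Lambda p(j)$. Also $Z\ge c\Lambda g_ne^{\theta n}$. By (\ref{omega}),
$$(p*p)(2n-i)\le C(i+1)e^{-\theta i}/\Lambda^2\le C/\Lambda .$$
Finally, $F(j)$ is at most its value at $\theta=0$, which is at most $Cg_n/g_j$. A central $j$ thus has $g_j\le Cg_n$, and so $p(j)\le C/\Lambda$.
\end{proof}

\subsection{Basic estimates}
Write $\{t\}$ for the fractional part of $t$. An integer-valued random variable $Y$ with mean $t$ has variance at least $\{t\}(1-\{t\})$, because $(Y-\lfloor t\rfloor)(Y-\lfloor t\rfloor-1)\ge0$. We combine this with the following fact. If a smooth function $t(\theta)$ satisfies $\dot t\ge\{t\}(1-\{t\})$, then on every interval $\Theta$
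\begin{equation}\label{root}
\int_\Theta\sqrt{\dot t}\,d\theta\le\pi\Big(1+\int_\Theta\dot t\,d\theta\Big).
\end{equation}
Indeed, $\sqrt{\dot t}\le\dot t/\sqrt{\{t\}(1-\{t\})}$ where $\dot t>0$, and $\int_0^1(t(1-t))^{-1/2}dt=\pi$.

\begin{lemma}\label{basic}
Let $w$ be $\kappa$-regular. Then
\begin{itemize}
\item[(i)] $c\sigma\le L\le C(1+\sigma)$;
\item[(ii)] $\|Du\|\le CL\|u\|$ for all $u\in V$ with $u(x)=0$;
\item[(iii)] for each $j$, the integral of $\sigma$ over $\{\theta: j\text{ is central}\}$ is at most $C$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $j_0$ be the first index with $T(j_0)\le1/2$. For $j\ge j_0$ we have $T(j)\le Lp(j)$, so $T(j-1)\ge(1+1/L)T(j)$. For $j<j_0$ we have $F(j)\le Lp(j)$, so $F(j-1)\le(1-1/L)F(j)$. These geometric tails give $\sigma\le CL$.

Let $a$ be real. By Markov's inequality, the central indices within distance $4\Ex|X-a|$ of $a$ carry mass at least $1/4$. Hence
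\begin{equation}\label{Lupper}
L\le4\kappa\big(8\Ex|X-a|+1\big),
\end{equation}
and $a=\mu$ completes (i).

Part (ii) is a standard weighted Hardy inequality. In the notation of (\ref{D}), put $U_j=\sum_{l>j}u_l$. Then $Z\|u\|^2=\sum|u_j|^2/p(j)$ and $Z\|Du\|^2=\sum|U_j|^2/p(j)$. For $j_0\le j<n$ we have $\sum_{l>j}p(l)/\sqrt{T(l-1)}\le2\sqrt{T(j)}$, so the Cauchy--Schwarz inequality gives
$$\frac{|U_j|^2}{p(j)}\le2L\sum_{l>j}\sqrt{\frac{T(l-1)}{T(j)}}\,\frac{|u_l|^2}{p(l)} .$$
For fixed $l$, the square roots add up to at most $\sum_{i\ge0}(1+1/L)^{-i/2}\le4L$. For $j<j_0$ we write $U_j=-\sum_{l\le j}u_l$ and argue in the same way, with $F(l)$ and $F(j)$ in place of $T(l-1)$ and $T(j)$.

For (iii), let $j$ be central. If $L\le8\kappa$, then $|\mu-j|\le2\sigma\le C$. The contribution of these $\theta$ is bounded by (\ref{root}), applied to $t=\mu$ on the interval where $|\mu-j|\le C$. If $L>8\kappa$, then $p(j)\le1/8$, so $F(j)$ and $T(j)$ are at least $1/8$. By (\ref{Tdot}) and (\ref{Lupper}),
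$$\dot T(j)\ge\tfrac18\Ex|X-j|\ge cL\ge c\sigma .$$
It remains to note that $\int\dot T(j)\,d\theta\le1$.
\end{proof}

\subsection{A local averaging operator}
We now replace $p$ by a distribution that lives on the central indices. Fix a smooth nondecreasing function $G$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. Put
$$q(j)=G(T(j-1))-G(T(j)),\qquad J(j)=G'(T(j))\,\dot T(j).$$
Then $q$ is a probability distribution. It is the point mass at $0$ for $\theta$ near $-\infty$, and the point mass at $n$ for $\theta$ near $+\infty$. Moreover, $J(j)=\sum_{l>j}\dot q(l)$ and $\int J(j)\,d\theta\le1$. The functions $q$, $\dot q$ and $J$ vanish at non-central indices, and
\begin{equation}\label{bump}
q\le Cp,\qquad|\dot q|\le C\sigma p,\qquad0\le J\le C\sigma Lp .
\end{equation}
The middle bound follows from
$$\dot q(j)=G'(T(j-1))(j-\mu)p(j)+\big(G'(T(j-1))-G'(T(j))\big)\dot T(j),$$
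and the last one from $J\le C\sigma$ and $p(j)\ge1/(4L)$.

For a bilinear form $B$ on $V$, define
$$M(j,l)=2\int q(j)J(l)\,d\theta,\qquad(\M B)_m=\sum_{j+l=m}M(j,l)B(z^j,z^l).$$

\begin{lemma}\label{average}
Let $w$ be $\kappa$-regular. Then
\begin{itemize}
\item[(i)] $\M H_y=y-y_{2n}\one_{2n}$ for every sequence $y$;
\item[(ii)] $\|\M B\|_\omega\le C\|B\|_F$, and the same holds if $M$ is replaced by a kernel of smaller modulus;
\item[(iii)] if $Q$ is an orthogonal projection of rank $d$ on $V$, then the maps $B\mapsto\M[B(Q\cdot,\cdot)]$ and $B\mapsto\M[B(\cdot,Q\cdot)]$ into $\ell^2(\omega)$ have Frobenius norm at most $C\sqrt d$.
\end{itemize}
\end{lemma}
\begin{proof}
The derivative of $\sum_{i>m}(q*q)(i)$ is $2(q*J)(m)$. Integration gives $\sum_{j+l=m}M(j,l)=1$ for $m<2n$. Since $J(n)=0$, this proves (i).

For central $j$ and $l$,
$$p(j)\le4Lp(j)p(l)=4L\,\frac{w_jw_l}{\omega_{j+l}}\,(p*p)(j+l)\le4\kappa\,\frac{w_jw_l}{\omega_{j+l}} .$$
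Hence $M(j,l)\le Cw_jw_l/\omega_{j+l}$. The kernel $\tilde M(j,l)=M(j,l)\sqrt{\omega_{j+l}/(w_jw_l)}$ thus satisfies $\tilde M^2\le CM$. Now
$$\sqrt{\omega_m}\,(\M B)_m=\sum_{j+l=m}\tilde M(j,l)B(e_j,e_l),$$
and (ii) follows from the Cauchy--Schwarz inequality.

We have $\sum_jM(j,l)\le2$. By (\ref{bump}), regularity and Lemma \ref{basic}(iii), also $\sum_lM(j,l)\le C\int q(j)L\sigma\,d\theta\le C$. The squared Frobenius norm of the first map in (iii) is
$$\sum_m\Big\|\sum_{j+l=m}\tilde M(j,l)\,Qe_j\otimes e_l\Big\|^2=\sum_{j,l}\tilde M(j,l)^2\|Qe_j\|^2\le Cd .$$
The second map is treated in the same way.
\end{proof}

\section{The noise subspace}\label{noise}
Throughout this section we fix a $\kappa$-regular weight, a sequence $f$, an integer $k\ge1$ with $2k+2\le N$, and a number $\delta>\Delta_k(f;w)$. Put $\tau=\delta/\sqrt k$, so that $s_{2k+1}<\tau$.

We choose a subspace $S\subset V$ of codimension $2k$, with orthogonal projection $P$, such that the form $E(u,v)=f[(Pu)v]$ satisfies
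$$\|E\|_F<\delta,\qquad\|E\|<\tau .$$
The span of the last $N-2k$ singular vectors has this property. Since $\dim S\ge2$, a small perturbation ensures in addition that the elements of $S$ have no common zero, and that one of them has degree $n$. Put
$$Q=I-P,\qquad K(x)=\|P\phi_x\|^2\in(0,Z].$$
The function $K$ is the one whose minima are sought in the MUSIC method.

\subsection{Exponentials modulo a small subspace}

\begin{proposition}\label{W}
There is a subspace $W\subset\ell^2(\omega)$ with $\dim W\le Ck$ such that $\dist(a_x,W)\le CK(x)$ for all $x$.
\end{proposition}
\begin{proof}
Define $Yy=\M[H_y(P\cdot,P\cdot)]$. Since $H_{a_x}(Pu,Pv)=\langle u,P\phi_x\rangle\langle v,P\phi_x\rangle$, Lemma \ref{average}(ii) gives $\|Ya_x\|_\omega\le CK(x)$. By part (i) of that lemma,
$$y-Yy=y_{2n}\one_{2n}+\M[H_y(Q\cdot,\cdot)]+\M[H_y(P\cdot,Q\cdot)],$$
so part (iii) gives $\|I-Y\|_F^2\le Ck$. We can therefore write $I-Y=Y_0+Y_1$, where $Y_0$ has rank at most $Ck$ and $\|Y_1\|\le1/2$. Then
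$$a_x=(I-Y_1)^{-1}Y_0a_x+(I-Y_1)^{-1}Ya_x ,$$
and we let $W$ be the range of $(I-Y_1)^{-1}Y_0$.
\end{proof}

\subsection{A weight factor for the Cauchy formula}
We need elements of $S$ that equal $1$ at $x$. The one of least norm is
$$\ell_x=P\phi_x/K(x),\qquad\|\ell_x\|=K^{-1/2}.$$
We use it only to correct the projection of a better localized polynomial. Put
$$b_x=\sum_jq(j)(z/x)^j,\qquad\beta(x)=(Qb_x)(x),\qquad\lambda_x=Pb_x+\beta(x)\ell_x .$$
Then $\lambda_x\in S$ and $\lambda_x(x)=b_x(x)=1$. Note that $b_x=1$ near $x=0$ and $b_x=(z/x)^n$ near $x=\infty$. By the choice of $S$, it follows that $\lambda_x$ is smooth on $\C$ and that $x^n\lambda_x$ is smooth at $\infty$. We omit the subscript $x$ from now on.

Let $B$ be a linear map from $V$ to a Hilbert space, and let $v=\sum v_j(\theta)(z/x)^j$. Parseval's identity gives
\begin{equation}\label{parseval}
\frac1{2\pi}\int_0^{2\pi}Z\|Bv\|^2\,d\eta=\sum_j\frac{|v_j|^2}{p(j)}\|Be_j\|^2 .
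\end{equation}
The polynomials $b$, $\db b$ and $D\db b$ have coefficients $q$, $\dot q$ and $J$. Let $\alpha(x)$ be the largest of the nine numbers
$$\sqrt Z\,\|Qv\|,\quad\frac{\sqrt Z}\tau\|E(v,\cdot)\|,\quad\frac{\sqrt Z}\tau\|E(\cdot,v)\|,
\qquad v\in\Big\{b,\ \frac{\db b}\sigma,\ \frac{D\db b}{\sigma L}\Big\}.$$
The three maps applied to $v$ here, namely $Q$ and the two maps given by $E/\tau$, are contractions with squared Frobenius norm at most $2k$. By (\ref{bump}), each $v$ satisfies $Z\|v\|^2\le C$. Moreover, $|v_j|^2/p(j)$ is at most $C/L$ for central $j$ and zero otherwise. Hence (\ref{parseval}) and Lemma \ref{basic}(iii) give
\begin{equation}\label{alpha}
\alpha\le C,\qquad\int\alpha^2L\sigma\,d\nu\le Ck .
\end{equation}

We measure the variation of $\ell$ by $\gamma=\sqrt K\,\|\db\ell\|$. This function may be very large where $K$ is small. Nevertheless, it can replace $\sigma$ in (\ref{alpha}).

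\begin{lemma}\label{curvature}
We have $\int\alpha^2L\gamma\,d\nu\le Ck$.
\end{lemma}
The proof is given in the appendix.

\begin{proposition}\label{split}
Write $f[\lambda\,D\db\lambda]=E(b,D\db b)+h$.
\begin{itemize}
\item[(i)] We have $\int K|h|\,d\nu\le Ck\tau$.
\item[(ii)] Let $\xi(\theta)$ be continuous with $|\xi|\le1$, and put $y=2\int\xi\,E(b,D\db b)\,a_x\,d\nu$. Then $\|y\|_\omega\le C\delta$. Moreover, $y_m=0$ unless $m$ is a sum of two indices that are central for some $\theta$ with $\xi(\theta)\ne0$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $r=\lambda-b=-Qb+\beta\ell$. Both $r$ and $\db r$ vanish at $x$, and
$$\db r=-Q\db b+(Q\db b)(x)\,\ell+\beta\,\db\ell .$$
Also $E(\lambda,\cdot)=E(b,\cdot)+\beta E(\ell,\cdot)$. Using $|u(x)|\le\sqrt Z\|u\|$ and $K\le Z$, we obtain
\begin{equation}\label{r}
|\beta|\le\alpha,\qquad\|r\|\le\frac{2\alpha}{\sqrt K},\qquad
\|\db r\|\le\frac{\alpha(2\sigma+\gamma)}{\sqrt K},\qquad
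\|E(\lambda,\cdot)\|\le\frac{2\tau\alpha}{\sqrt K}.
\end{equation}
Since $\lambda\in S$, we have $f[\lambda\,D\db\lambda]=E(\lambda,D\db\lambda)$, and hence
$$h=E(\lambda,D\db r)+\beta E(\ell,D\db b).$$
By (\ref{r}) and Lemma \ref{basic}(ii), $K|h|\le C\tau\alpha^2L(\sigma+\gamma)$. Now (i) follows from (\ref{alpha}) and Lemma \ref{curvature}.

Integration in $\eta$ shows that $y$ is given by the formula for $\M E$, with $M(j,l)$ replaced by $2\int\xi q(j)J(l)\,d\theta$. Thus (ii) follows from Lemma \ref{average}(ii).
\end{proof}

\section{Approximation by sums of exponentials}

\subsection{Weighted spaces}

\begin{theorem}\label{main}
Let $w$ be $\kappa$-regular. For all $f$ and all $k\ge1$,
$$\E_{Ck}(f;\omega)\le C\Delta_k(f;w),$$
where $C$ depends only on $\kappa$. In particular, one absolute constant serves for all log-concave weights of all lengths.
\end{theorem}
\begin{proof}
If $N<2k+2$, then $f$ is interpolated by $2N-1\le5k$ exponentials. Otherwise Section \ref{noise} applies. Lemma \ref{cauchy} with $\psi=\lambda^2$, and Proposition \ref{split} with $\xi=1$, give
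$$f=y+2\int h\,a_x\,d\nu+\mathrm{const}\cdot\one_{2n},\qquad\|y\|_\omega\le C\delta .$$
By Propositions \ref{W} and \ref{split}(i), Lemma \ref{select} applies to the integral with $A=Ck\tau$. The integral is therefore approximated by $Ck$ exponentials with error $C\sqrt k\,\tau=C\delta$. The last term costs one more exponential. Finally, let $\delta$ decrease to $\Delta_k(f;w)$.
\end{proof}

\subsection{Ordinary least squares}
By (\ref{omega}), the weight $g$ gives too little mass to the last samples. A weight with $w_j=w_{n-j}$ cannot repair this. Indeed, $(w_0+\dots+w_m)^2\ge(m+1)\min\omega$, so Hardy's inequality gives
$$\omega_n=\sum_jw_j^2\ge\frac14\sum_{m=0}^n\Big(\frac{w_0+\dots+w_m}{m+1}\Big)^2\ge\frac{\log N}4\,\min\omega .$$
We therefore apply $g$ both to $f$ and to the reversed sequence $\check f_m=f_{2n-m}$.

\begin{theorem}\label{LS}
Put $\Delta_k^*(f)=\max\{\Delta_k(f;g),\Delta_k(\check f;g)\}$. There is an absolute constant $C$ such that
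$$\Delta_k^*(f)\le\E_k(f)\qquad\text{and}\qquad\E_{Ck}(f)\le C\Delta_k^*(f)$$
for all $n\ge1$, all $f\in\C^{2n+1}$ and all $k\ge1$.
\end{theorem}
\begin{proof}
The first inequality follows from (\ref{easy}), since $\omega\le1$ and $\E_k(\check f)=\E_k(f)$. For the second we may again assume that $N\ge2k+2$. Fix $\delta>\Delta_k^*(f)$. We carry out the construction of Section \ref{noise} for $f$ twice, with the weights $(g_j)$ and $(g_{n-j})$. The resulting objects are given the subscripts $1$ and $2$.

Choose smooth functions $\xi_1,\xi_2\ge0$ of $\theta$ with $\xi_1+\xi_2=1$ and $|\dot\xi_1|\le N$, such that $\xi_1=1$ for $\theta\le-1/N$ and $\xi_1=0$ for $\theta\ge1/N$. Lemma \ref{cauchy} applies to $\psi=\xi_1\lambda_1^2+\xi_2\lambda_2^2$, and
$$D\db\psi=\sum_{i=1}^2\Big(2\xi_i\lambda_iD\db\lambda_i+\dot\xi_1\lambda_iD(\lambda_1-\lambda_2)\Big).$$
Put $v=D(b_1-b_2)$. Then
\begin{equation}\label{four}
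f[D\db\psi]=\sum_{i=1}^2\Big(2\xi_iE_i(b_i,D\db b_i)+\dot\xi_1E_i(b_i,v)+2\xi_ih_i+\dot\xi_1\tilde h_i\Big),
\end{equation}
where $\tilde h_i=E_i(\lambda_i,D(r_1-r_2))+\beta_iE_i(\ell_i,v)$. We show that the first two terms generate small sequences, and that Lemma \ref{select} applies to the last two.

\emph{The first term.} Let $j$ be central for the first weight and some $\theta\le1/N$. Since $T(j-1)$ increases with $\theta$ and $g$ is decreasing, we have $1/4\le T(j-1)\le e(N-j)/N$. By (\ref{omega}), $\omega_{j+l}\ge c$ for all $l\le n$. Proposition \ref{split}(ii) now shows that the sequence generated by the first term has unweighted norm at most $C\delta$. The case $i=2$ is symmetric.

\emph{The second term.} Let $\mathcal A$ be the annulus $|\theta|\le1/N$. There we have $Z_1\asymp Z_2$ and $p_i\ge c/N$. Consequently $\sigma_i\ge cN$, $L_i\ge cN$ and $q_i\le C/N$. By (\ref{D}), the coefficients of $v$ with respect to the powers of $z/x$ have modulus at most $1$. Both weights are at least $c/\sqrt N$. Integration in $\eta$ therefore gives
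$$\Big|\int x^m\dot\xi_1E_i(b_i,v)\,d\nu\Big|\le\frac C{\sqrt N}\sum_{j+l=m}|E_i(e_j,e_l)|,$$
where $(e_j)$ is the basis of $V_i$. By the Cauchy--Schwarz inequality, this sequence also has unweighted norm at most $C\delta$.

\emph{The subspace.} We have $a_x(m+N)=x^Na_x(m)$ for $m<n$, and $|x|^N\le2$ for $\theta\le1/N$. The first weight has $\omega_m=1$ for $m\le n$. Hence Proposition \ref{W} controls both halves of $a_x$ in the unweighted norm, if we use restrictions of elements of $W_1$ on $[0,n]$ and translates of such restrictions on $[n+1,2n]$. The same argument, reflected, applies to $W_2$ for $\theta\ge-1/N$. Let $W$ be the sum of these four spaces. Then $\dim W\le Ck$ and, in the unweighted norm,
\begin{equation}\label{WW}
\dist(a_x,W)\le CK_1\quad(\theta\le1/N),\qquad\dist(a_x,W)\le CK_2\quad(\theta\ge-1/N).
\end{equation}

\emph{The last two terms.} By (\ref{WW}) and Proposition \ref{split}(i),
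$$\int\xi_i|h_i|\dist(a_x,W)\,d\nu\le Ck\tau .$$
Next let $x\in\mathcal A$, and let $u$ be a polynomial of degree at most $n$ that vanishes at $x$. In the notation of (\ref{D}), each coefficient of $Du$ is at most $\sum|u_j|\le\sqrt{Z_{i'}}\|u\|_{i'}$, for $i'=1,2$. Since $\sum_j1/p_i(j)\le CN^2$, we get $\|Du\|_i\le CN\|u\|_{i'}$ for all $i$ and $i'$. Together with (\ref{r}), this gives
$$\min\{K_1,K_2\}\,|\tilde h_i|\le C\tau N(\alpha_1^2+\alpha_2^2)+\alpha_i\sqrt{Z_i}\,\|E_i(\cdot,v)\| .$$
By (\ref{alpha}) and (\ref{parseval}),
$$\int_{\mathcal A}N^2\alpha_i^2\,d\nu\le Ck,\qquad\int_{\mathcal A}Z_i\|E_i(\cdot,v)\|^2\,d\nu\le C\delta^2 .$$
Hence (\ref{WW}) and the Cauchy--Schwarz inequality yield
$$\int|\dot\xi_1\tilde h_i|\dist(a_x,W)\,d\nu\le Ck\tau+C\sqrt k\,\delta\le Ck\tau .$$

Lemma \ref{select} thus applies with $A=Ck\tau$ to the sum of the last two terms in (\ref{four}). We conclude as in the proof of Theorem \ref{main}.
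\end{proof}

\subsection{Rational approximation in $H^2$}
Now let $f=(f_m)_{m\ge0}\in\ell^2$, and let $\Gamma_f$ be the infinite matrix (\ref{Gamma}) with $w=g$. The map $\Gamma:f\mapsto\Gamma_f$ is an isometry into the Hilbert--Schmidt class. We define $\Delta_k(f)$ from the singular values of $\Gamma_f$ as before.

Let $d_k(f)$ be the distance, in $L^2$ of the unit circle with normalized measure, from $\sum f_mz^{-m-1}$ to the strictly proper rational functions of degree at most $k$ with poles in the open unit disc. By Kronecker's theorem, this is the distance from $f$ to the sequences in $\ell^2$ whose Hankel matrix has rank at most $k$. Glover's bound reads $\Delta_k(f)\le d_k(f)$.

To bring the constant in the converse close to $1$, we use a theorem of Peller \cite[Section 6.8]{Peller}. Let $1<p<\infty$ and $a>\max\{-1/2,-1/p\}$. Then the norm of the matrix $((j+1)^a(l+1)^af_{j+l})$ in the Schatten class $S_p$ is equivalent to the norm of $\sum f_mz^m$ in the Besov space $B_p^{1/p+2a}$.

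\begin{theorem}\label{H2}
There is an absolute constant $C$ such that, for all $f\in\ell^2$, $k\ge1$ and $0<\varepsilon\le1$,
$$d_{Ck/\varepsilon^6}(f)\le(1+\varepsilon)\Delta_k(f).$$
\end{theorem}
\begin{proof}
Passing to a finite section does not increase the singular values. By Theorem \ref{main} and (\ref{omega}), there is for each $n$ a sum of $Ck$ exponentials within $C\Delta_k(f)+1/n$ of $f$ in $\ell^2([0,n])$. A subsequence converges pointwise. Its limit $u$ has a Hankel matrix of rank at most $Ck$, because all larger minors vanish. By Fatou's lemma,
\begin{equation}\label{crude}
d_{Ck}(f)\le\|f-u\|\le C\Delta_k(f).
\end{equation}

Let $E$ be what remains of $\Gamma_f$ after its $k$ leading singular terms are removed. Then $\Gamma_{f-u}=E+R$, where $R$ has rank at most $Ck$ and $\|R\|_F\le C\Delta_k(f)$. With $y=\Gamma^*R$ we have
$$f=u+\Gamma^*E+y,\qquad\|\Gamma^*E\|\le\Delta_k(f).$$
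We apply Peller's theorem with $a=-1/4$, recalling that $g_j\asymp(j+1)^{-1/2}$. For finitely supported $\varphi$,
$$|\langle y,\varphi\rangle|\le\|R\|_{S_{3/2}}\|\Gamma_\varphi\|_{S_3}\le Ck^{1/6}\Delta_k(f)\,\|\varphi\|_{B_3^{-1/6}} .$$
The dual of $B_3^{-1/6}$ under this pairing is $B_{3/2}^{1/6}$. A second application therefore gives $\|\Gamma_y\|_{S_{3/2}}\le Ck^{1/6}\Delta_k(f)$. By (\ref{crude}) for $y$,
$$d_{Ck'}(y)\le C\Delta_{k'}(y)\le C(k')^{-1/6}\|\Gamma_y\|_{S_{3/2}}\le C(k/k')^{1/6}\Delta_k(f).$$
It remains to choose $k'$ as a sufficiently large multiple of $k/\varepsilon^6$.
\end{proof}

The singular values of $\Gamma_f$ thus describe every rate of $H^2$ approximation that is insensitive to replacing $k$ by $Ck$. For example, let $b>0$. Then $d_k(f)=O(e^{-ak^b})$ for some $a>0$ if and only if $s_k=O(e^{-a'k^b})$ for some $a'>0$.

\subsection{Two limitations}

\begin{proposition}
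\begin{itemize}
\item[]
\item[(i)] If $n\ge2k$, then $\sup_f\E_k(f)/\Delta_k^*(f)\ge\sqrt{\pi k}$. Likewise $\sup_fd_k(f)/\Delta_k(f)\ge\sqrt{\pi k}$.
\item[(ii)] For each fixed $k$, the ratio $\E_k(f;\omega)/\Delta_1(f;w)$ is unbounded over all $f$ and all positive weights.
\end{itemize}
\end{proposition}
\begin{proof}
For (i), take $f=A\one_{k-1}+\one_{2k}$ and let $A\to\infty$. Split the matrix $(f_{j+l})$ into blocks after the first $k$ rows and columns. The upper left block is $A$ times a permutation matrix. The off-diagonal blocks do not depend on $A$, and the only nonzero entry of the lower right block is a $1$ at $(k,k)$. By the Schur complement formula, we obtain rank $k$ on replacing this last block by a suitable block of size $O(1/A)$. Hence $\Delta_k^*(f)$ and $\Delta_k(f)$ are at most $g_k+O(1/A)$, and $g_k\le(\pi k)^{-1/2}$.

On the other hand, suppose that $\|f-u\|\le1$ and that the Hankel matrix of $u$ has rank at most $k$. The Schur complement in its leading block of order $k+1$ vanishes, which gives $u_{2k}=O(1/A)$. Thus $\|f-u\|\ge1-O(1/A)$.

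For (ii), let $n=2^{2k}$ and $\mathcal S=\{1,2,4,\dots,n\}$. The sums $j+l$ with $j\le l$ in $\mathcal S$ are distinct. The sequences on $\mathcal S+\mathcal S$ of the form $f_{j+l}=u_ju_l$ therefore make up a variety of dimension $2k+1$. The restrictions of sums of $k$ exponentials lie in an algebraic set of dimension at most $2k$. Choose $f$ in the former set but not in the latter, and extend it by zero. Let $w=1$ on $\mathcal S$ and $w=\varepsilon$ elsewhere. As $\varepsilon\to0$ we have $\Delta_1(f;w)\to0$. But $\omega\ge1$ on $\mathcal S+\mathcal S$, so $\E_k(f;\omega)$ stays bounded away from zero.
\end{proof}

\section{Conclusions}
For a regular weight, the first step of the alternating projection method determines the best approximation error, up to constant factors in the error and in the number of terms. With the weight (\ref{g}), applied forwards and backwards, the same is true of the ordinary least squares error. Since $\Delta_k^2=\|f\|_\omega^2-\sum_{i\le k}s_i^2$, only the $k$ leading con-eigenvalues are needed. These are the quantities computed by the Lanczos scheme of \cite{ACI}.

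We have not tried to optimize the constants, and we do not claim that alternating projections converge to the approximations constructed here. We also do not know whether a single weight can replace the pair of weights in Theorem \ref{LS}.

\section{Appendix; the variation of $\ell_x$ is of order $k$}
We prove Lemma \ref{curvature}, in the notation of Section \ref{noise}.

The vector $P\phi_x$ is antiholomorphic in $x$. Differentiation shows that $K\db\ell$ is the component of $P\db\phi_x$ orthogonal to $P\phi_x$, and that
$$\gamma^2=\frac{\dist(P\db\phi_x,\C P\phi_x)^2}{K}=\big(\partial_\theta^2+\tfrac14\partial_\eta^2\big)\log K .$$
With $I$ and $Z$ in place of $P$ and $K$, the same expressions equal $\sigma^2$. Since $P$ is a contraction, it follows that $K\gamma^2\le Z\sigma^2$.

Let $C_0$ be a constant with $Z\|b\|^2\le C_0$, and put $\Omega=\{x:K<Z/(4C_0)\}$. Outside $\Omega$ we have $\gamma\le C\sigma$, so this region is covered by (\ref{alpha}). As $\alpha\le C$, it remains to prove that
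\begin{equation}\label{goal}
\int_\Omega L\gamma\,d\nu\le Ck .
\end{equation}

On $\Omega$ we have $|(Pb)(x)|\le\|b\|\sqrt K<1/2$, whereas $b(x)=1$. Therefore
\begin{equation}\label{bad}
\alpha\ge\sqrt Z\,\|Qb\|\ge1/2\qquad\text{on }\Omega .
\end{equation}
The function $U=\log(Z/K)$ is smooth on the Riemann sphere. For smooth nondecreasing $\Phi$, Green's formula gives
$$\int\Phi(U)(\sigma^2-\gamma^2)\,d\nu=-\int\Phi'(U)|\db U|^2\,d\nu\le0 .$$
Let $\Phi(U)$ increase to the indicator function of $\Omega$. By Lemma \ref{basic}(i), (\ref{bad}) and (\ref{alpha}), we get
\begin{equation}\label{mass}
\int_\Omega\gamma^2\,d\nu\le\int_\Omega\sigma^2\,d\nu\le C\int\alpha^2L\sigma\,d\nu\le Ck .
\end{equation}

Suppose first that $\max p\le3/4$. Then $\sigma^2\ge\frac12(1-\sum p(j)^2)\ge1/8$, so $L\le C\sigma$ and $L\gamma\le C(\sigma^2+\gamma^2)$. This part of (\ref{goal}) follows from (\ref{mass}).

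The remaining points lie in the disjoint sets $\mathcal A_j=\{x:p(j)>3/4\}$. Each is an annulus, possibly unbounded, because $\log p(j)$ is concave in $\theta$. On $\mathcal A_j$ the index $j$ is central, $L\le4\kappa/3$, and $b=(z/x)^j$. If $\mathcal A_j$ meets $\Omega$, then (\ref{bad}) gives
$$\|Qe_j\|^2=p(j)\,Z\|Qb\|^2\ge3/16 .$$
Since $\sum\|Qe_j\|^2=2k$, at most $11k$ of the annuli meet $\Omega$. We claim that
\begin{equation}\label{annulus}
\int_{\mathcal A_j}\gamma\,d\nu\le\pi\Big(1+\int_{\mathcal A_j}\gamma^2\,d\nu\Big).
\end{equation}
This suffices. Indeed, $\gamma^2\le C\sigma^2\le C\sigma$ on $\mathcal A_j\setminus\Omega$, and so by Lemma \ref{basic}(iii) this set contributes at most $C$ to the right-hand side. Summing (\ref{annulus}) over the annuli that meet $\Omega$, and using (\ref{mass}), we obtain (\ref{goal}).

To prove (\ref{annulus}), put
$$t(\theta)=\frac1{2\pi}\int_0^{2\pi}\partial_\theta\log K\,d\eta,\qquad\text{so that}\qquad
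\dot t=\frac1{2\pi}\int_0^{2\pi}\gamma^2\,d\eta .$$
Fix $\theta$. The unit vector $u=P\phi_x/\sqrt K$ satisfies $\langle\partial_\eta u,u\rangle=-i\,\partial_\theta\log K$, and the component of $\partial_\eta u$ orthogonal to $u$ has norm $\gamma$. Hence
$$v(\eta)=u(\eta)\exp\Big(i\int_0^\eta\partial_\theta\log K\Big)$$
satisfies
$$\|v\|=1,\qquad\langle\partial_\eta v,v\rangle=0,\qquad\|\partial_\eta v\|=\gamma,\qquad v(\eta+2\pi)=e^{2\pi it}v(\eta).$$
The last relation allows us to expand $v=\sum_{l\in\mathbb Z}v_le^{i(t-l)\eta}$. By the other three and Parseval's identity, the numbers $\|v_l\|^2$ form a probability distribution on $\mathbb Z$ with mean $t$ and variance $\dot t$. Consequently $\dot t\ge\{t\}(1-\{t\})$. Since $\frac1{2\pi}\int\gamma\,d\eta\le\sqrt{\dot t}$, inequality (\ref{root}) gives (\ref{annulus}). This completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AAK} V.~M. Adamjan, D.~Z. Arov and M.~G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem. {\em Math. USSR-Sb.}, 15:31--73, 1971.

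\bibitem{ACI} F.~Andersson, M.~Carlsson and P.-A. Ivert. A fast alternating projection method for complex frequency estimation. arXiv:1107.2028, 2011.

\bibitem{ACP} F.~Andersson, M.~Carlsson and K.-M. Perfekt. AAK-type theorems for Hankel operators on weighted spaces. {\em Bull. Sci. Math.}, 139, 2015.

\bibitem{BBCCZ} L.~Baratchart, A.~Borichev, S.~Chevillard, C.~Coiffard and R.~Zarouf. Lower bounds in $H^2$-rational approximation to Blaschke products. arXiv:2603.16295, 2026.

\bibitem{BCQ} L.~Baratchart, S.~Chevillard and T.~Qian. Minimax principle and lower bounds in $H^2$-rational approximation. arXiv:1501.01161, 2015.

\bibitem{BA} B.~Berndtsson and M.~Andersson. Henkin--Ramirez formulas with weight factors. {\em Ann. Inst. Fourier}, 32:91--110, 1982.

\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala and G.~Wang. Matrix approximation and projective clustering via volume sampling. {\em Theory Comput.}, 2:225--247, 2006.

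\bibitem{Dynkin} E.~Dyn'kin. Rational functions in Bergman spaces. In {\em Complex Analysis, Operators, and Related Topics}. Birkh\"auser, 2000.

\bibitem{Glover} K.~Glover. Model reduction: a tutorial on Hankel-norm methods and lower bounds on $L^2$ errors. In {\em Proc. 10th IFAC World Congress}, Munich, 1987.

\bibitem{GLP} K.~Glover, J.~Lam and J.~R. Partington. Rational approximation of a class of infinite-dimensional systems: the $L_2$ case. In {\em Progress in Approximation Theory}. Academic Press, 1991.

\bibitem{KLMMS} M.~Kapralov, H.~Lawrence, M.~Makarov, C.~Musco and K.~Sheth. Toeplitz low-rank approximation with sublinear query complexity. arXiv:2211.11328, 2022.

\bibitem{KMS} M.~Kapralov, C.~Musco and K.~Sheth. Sublinear time low-rank approximation of Hankel matrices. arXiv:2511.21418, 2025.

\bibitem{KPP} H.~Knirsch, M.~Petz and G.~Plonka. Optimal rank-1 Hankel approximation of matrices: Frobenius norm, spectral norm, and Cadzow's algorithm. arXiv:2004.11099, 2020.

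\bibitem{MDK} M.~Mutn\'y, M.~Derezi\'nski and A.~Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. arXiv:1910.11561, 2019.

\bibitem{Pekarskii} A.~A. Pekarskii. Classes of analytic functions determined by best rational approximations in $H_p$. {\em Math. USSR-Sb.}, 55, 1986.

\bibitem{Peller} V.~V. Peller. {\em Hankel Operators and Their Applications}. Springer, 2003.

\bibitem{TV} S.~Treil and A.~Volberg. A fixed point approach to Nehari's problem and its applications. {\em Oper. Theory Adv. Appl.}, 71:165--186, 1994.

\bibitem{ZG} N.~Zvonarev and N.~Golyandina. Iterative algorithms for weighted and unweighted finite-rank time-series approximations. arXiv:1507.02751, 2015.

\end{thebibliography}
\end{document}
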